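# A Density Threshold for Learning Irreducible Nonlinear Reversible Grammars from Incomplete Structural Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara's algorithm identifies a reversible context-free grammar in the limit when every structural description of the grammar is eventually presented. We ask how many descriptions an adversary may withhold, if the learner must arrive at a grammar that generates all the presented descriptions and no incorrect one. We answer this for *irreducible* reversible grammars, in which the nonterminals with infinitely many derivations are mutually recursive, assuming that the largest number $r$ of occurrences of such nonterminals in one right-hand side is at least two. Density is the presented proportion of the descriptions of each size, averaged over the sizes up to $n$. With logarithms to base 2, the threshold is

$$2^{-\sqrt{\log n}}\quad\text{for } r=2,\qquad\qquad (\log n)^{-1/\log (r/2)}\quad\text{for } r\ge 3,$$

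up to a power of $\log n$ in the first case and a constant factor in the second. Above it, Sakakibara's algorithm succeeds without modification. Just below it, every such grammar has a set of descriptions that defeats every learner able to identify these grammars when nothing is withheld.

## 1 Introduction

Our subject is the learning of context-free grammars from positive examples of which most are never shown. Gold [7] proved that context-free languages cannot be identified from positive strings. Sakakibara [11] got around this by supplying the learner with *structural descriptions*, which are derivation trees with the nonterminal labels removed. He defined the reversible grammars, proved that they generate every context-free language, and gave an algorithm RC that identifies them in the limit and computes each conjecture in polynomial time.

His theorem assumes that each structural description appears sooner or later. The proof needs only a finite characteristic sample, but it gives no guarantee for a source that omits all such samples. For such a source we cannot always ask for the target itself, since the data may be exactly the descriptions of a smaller grammar. We can still ask for a grammar that accounts for everything the source will ever produce and contains nothing outside the target. This is the criterion of Kleinberg and Wei [9] for partial enumerations.

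In this paper we find the density of examples that guarantees success in this sense. We treat irreducible reversible grammars of branching number $r\ge2$, as described in the abstract. The usual grammar of arithmetic expressions is an example with $r=2$. For every such grammar we prove the following.

1. If the density of the presented set exceeds the threshold by a suitable factor at even one value of $n$, then RC converges and succeeds. If the upper density exceeds $1/2$, then RC recovers the target up to structural equivalence (Theorem 15).
2. There is a set whose density is within a similar factor of the threshold for all large $n$, and on which every learner for this class of grammars fails, whether computable or not (Theorem 20).

The factors are $(\log n)^{O(1)}$ for $r=2$ and $O(1)$ for $r\ge3$, with constants depending on the grammar. Thus, when $r=2$, any proportion $n^{-0.001}$ or $(\log n)^{-100}$ of the descriptions is enough, however it is chosen. When $r=3$, a proportion $(\log n)^{-1.70}$ is always enough and $(\log n)^{-1.71}$ is not. Without irreducibility, RC can fail on a set whose density tends to one.

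Both results come from one combinatorial question. Evaluate a large random tree using operations that are injective in each argument. If infinitely many values are possible, how likely can one value be? For random products in groups, inequalities of Littlewood–Offord type give bounds of order $n^{-1/2}$ [8, 12]. For trees we obtain the much larger functions above, and we construct operations that attain them up to the stated factors.

## 2 Basic Definitions

A grammar $G=(N,\Sigma,P,S)$ is always context-free, without empty right-hand sides and without useless nonterminals. A *skeleton* is an ordered tree with terminals at the leaves and unlabelled internal nodes. Its size $|t|$ is its number of nodes. Let $K_A$ be the set of skeletons of derivation trees with root $A$. The *structural descriptions* of $G$ are the elements of $K(G)=K_S$.

**Definition** $G$ is *invertible* if no two productions have the same right-hand side. It is *reset-free* if it has no two productions $A\to\alpha B\beta$ and $A\to\alpha B'\beta$ with distinct nonterminals $B,B'$. It is *reversible* if it has both properties.

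In an invertible grammar a skeleton has at most one derivation tree. We may therefore speak of the nonterminal and the production at a node of a skeleton.

**Proposition 1** ([11]) *For a finite nonempty set $Y$ of skeletons, the grammar $RC(Y)$ is reversible and the set $\mathrm{cl}(Y)=K(RC(Y))$ contains $Y$. Every reversible $G$ with $Y\subseteq K(G)$ satisfies $\mathrm{cl}(Y)\subseteq K(G)$. The set $\mathrm{cl}(Y)$ determines $RC(Y)$ up to isomorphism.*

These facts are in Lemma 13, Theorem 18 and the proof of Theorem 17 of the report [11].

**Definition** A nonterminal $A$ is *phrasal* if $K_A$ is infinite, and *lexical* otherwise. $G$ is *irreducible* if $S$ is phrasal and every phrasal nonterminal derives a sentential form containing $S$. The *branching number* $r$ of $G$ is the largest number of occurrences of phrasal nonterminals in one right-hand side. We call $G$ *nonlinear* if $r\ge2$.

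Until Section 8, $G$ is a fixed irreducible reversible grammar with $r\ge2$. We write $K=K(G)$ and $K[m]=\{t\in K: |t|=m\}$. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $G$. Those without subscripts may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$, and $\log$ has base 2.

For phrasal $A$, put $F_A(z)=\sum_{t\in K_A}z^{|t|}$. The productions give a polynomial system $F=\Phi(z,F)$ with nonnegative coefficients, in which every monomial contains $z$. The system is strongly connected and nonlinear, so the Drmota–Lalley–Woods theorem applies.

**Proposition 2** ([5, Section VII.6]; see [2] for periodic systems) *The series $F_A$ have a common radius of convergence $\rho\in(0,\infty)$ and are finite at $\rho$. The Jacobian $\partial\Phi/\partial F$ at $(\rho,F(\rho))$ has spectral radius 1. Apart from finitely many exceptions, the $m$ with $K[m]\neq\emptyset$ form an arithmetic progression, along which $|K[m]|\,\rho^{m}m^{3/2}$ tends to a positive constant.*

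A *context from $B$ to $A$* is the skeleton $u$ of a derivation $A\Rightarrow^* xBy$ with $x,y\in\Sigma^*$, in which the leaf $B$ is regarded as a hole. For $t\in K_B$, filling the hole gives $u\#t\in K_A$. Contexts are composed in the same way, and $|u|$ counts the nodes other than the hole.

We fix a context $e_A$ from $S$ to $A$ for each phrasal $A$, and a context $e'_A$ from $A$ to $S$ for each $A\in N$. Both are trivial when $A=S$. Since $r\ge2$, the symbol $S$ also derives a skeleton with two holes, both standing for $S$.

## 3 Structural Identification from Partial Presentations

A *learner* is any map from finite sequences of skeletons to grammars. An *enumeration* of a nonempty set $X$ is an infinite sequence whose set of terms is $X$.

**Definition** Let $\emptyset\ne X\subseteq K$. A learner *succeeds on $(G,X)$* if, on every enumeration of $X$, all but finitely many of its conjectures $G'$ satisfy $X\subseteq K(G')\subseteq K$.

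For $X=K$ this is structural identification in the limit, except that the conjectures need not become isomorphic. Our lower bound holds for this weak requirement, and our upper bound also gives convergence up to isomorphism.

**Definition** Put $\xi_m(X)=|X\cap K[m]|/|K[m]|$. The *density* $d_n(X)$ is the mean of $\xi_m(X)$ over those $m\le n$ with $K[m]\ne\emptyset$. Undefined ratios and means are taken to be 0.

Averaging removes the effects of periodicity. By Proposition 2,

$$d_n(X)\asymp\frac1n\sum_{m\le n}\xi_m(X).\tag{1}$$

For $n\ge4$ we define the threshold $\delta(n)$ and the margin $\Lambda(n)$ by

$$
\begin{array}{lll}
\delta(n)=2^{-\sqrt{\log n}}, & \Lambda(n)=\log n, & \text{if } r=2,\\[2pt]
\delta(n)=(\log n)^{-1/\log(r/2)}, & \Lambda(n)=2, & \text{if } r\ge3.
\end{array}
$$

In both cases $\Lambda(n)\ge2$, and $\Lambda(n)^C\delta(n)\to0$ for every fixed $C$.

## 4 Liftings of Reversible Grammars

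We first describe the possible conjectures of RC in algebraic terms.

**Definition** A *lifting* of $G$ consists of disjoint sets $Q_A$ $(A\in N)$ and one map for each production. If $p$ has left-hand side $A$ and nonterminal occurrences $B_1,\dots,B_i$ on the right, its map is

$$p:Q_{B_1}\times\dots\times Q_{B_i}\to Q_A,$$

and it must be injective in each argument when the others are fixed. These maps give each $t\in K_A$ a *value* $\mathrm{val}(t)\in Q_A$, and we require every element of $Q_A$ to be a value. The *index* of the lifting is $|Q_S|$, which may be infinite. Its *fibres* are the sets $\{t\in K:\mathrm{val}(t)=q\}$ for $q\in Q_S$.

A context $u$ from $B$ to $A$ induces an injection $Q_B\to Q_A$, also written $u$. The contexts $e_A$ and $e'_A$ show that $|Q_A|=|Q_S|$ for all phrasal $A$.

**Lemma 3** *For every finite nonempty $Y\subseteq K$, the set $\mathrm{cl}(Y)$ is a fibre of a lifting.*

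*Proof.* Let $G'=RC(Y)$, with start symbol $S'$. Let $t\in K_A$ have the production $p$ at its root, and subtrees $t_1,\dots,t_i$ for the nonterminals of $p$. If $t$ is derived in $G'$ from a nonterminal $A'$, which is then unique, let $\mathrm{val}(t)$ be the pair $(A,A')$. Otherwise let it be the formal term $p[\mathrm{val}(t_1),\dots,\mathrm{val}(t_i)]$.

In either case $\mathrm{val}(t)$ depends only on $p$ and the values of the subtrees, so we obtain a map for each production. Suppose that two argument lists agree outside one position and give the same result. If the result is a formal term, the lists are equal. If it is a pair, all the arguments are pairs, and the lists are equal because $G'$ is reset-free. Finally, the fibre of $(S,S')$ is $K\cap\mathrm{cl}(Y)=\mathrm{cl}(Y)$. Q.E.D.

**Lemma 4** *Let $H$ be a fibre of a lifting of finite index $k$.*

1. *If $A,B$ are phrasal, $x\in Q_B$ and $y\in Q_A$, then some context takes $x$ to $y$.*
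2. *$H=K(G')$ for an irreducible reversible grammar $G'$ of branching number $r$.*
3. *If $H\subseteq H'$, where $H'$ is a fibre of a lifting of index $k'$, then $k'$ divides $k$. If moreover $k'=k$, then $H=H'$.*

*Proof.* (1) The contexts from $S$ to $S$ induce permutations of the finite set $Q_S$. These are closed under composition, so they form a group. Place $t,t'\in K$ in the two holes of a skeleton derived from $S$. The value of the result is in the orbits of both $\mathrm{val}(t)$ and $\mathrm{val}(t')$, so the group is transitive. The claim follows because $e_A$ and $e'_B$ induce bijections.

(2) Take the values as nonterminals, and the value of $H$ as the start symbol. For each production $p$ and arguments $x_1,\dots,x_i$, take the copy of $p$ with left-hand side $p(x_1,\dots,x_i)$ and with $x_1,\dots,x_i$ in place of $B_1,\dots,B_i$. Remove useless nonterminals.

This grammar generates $H$, and it is invertible because $G$ is. Two productions violating reset-freeness would be copies of the same $p$, since $G$ is reset-free, and would then contradict injectivity. By (1), the values of phrasal nonterminals are all useful and mutually recursive. The other values are lexical. Hence the grammar is irreducible and has branching number $r$.

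(3) Write $\mathrm{val}'$ for the values in the second lifting. Suppose $t,t'\in K$ and $\mathrm{val}(t)=\mathrm{val}(t')$. By (1) some context $u$ has $u\#t,\,u\#t'\in H\subseteq H'$, and injectivity gives $\mathrm{val}'(t)=\mathrm{val}'(t')$. We thus have a surjection $Q_S\to Q'_S$ that commutes with contexts. By transitivity all its preimages of points have the same size, so $k'$ divides $k$. If it is a bijection, the two liftings have the same fibres. Q.E.D.

## 5 Random Structural Descriptions

Put $Z=F_S(\rho)$ and $w(t)=\rho^{|t|}/Z$. Then $w$ is a probability distribution on $K$ that is uniform on each $K[m]$.

An *$S$-node* is a node whose nonterminal is $S$. Its *generation* is the number of $S$-nodes strictly above it. Its *block* is the part of the tree extending from it down to the next $S$-nodes, which become holes. For a block $b$ with $h(b)$ holes and $|b|$ other nodes, put $\pi(b)=\rho^{|b|}Z^{h(b)-1}$. Then $\sum_b\pi(b)=1$ and

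$$w(b(t_1,\dots,t_h))=\pi(b)\,w(t_1)\cdots w(t_h).$$

Thus the blocks of a $w$-random description form a Galton–Watson tree.

**Lemma 5** *Under $\pi$, the variables $|b|$ and $h(b)$ have finite moments of all orders, $h(b)$ has mean 1, and $h(b)\ge2$ has positive probability.*

*Proof.* For phrasal $A\ne S$, let $y_A(z)$ be the generating function of the pieces extending from $A$ down to the first $S$-nodes, with a factor $Z$ for each hole. The vector $y(z)$ is the least nonnegative solution of $y_A=\Phi_A(z,Z,y)$, $A\ne S$, where $Z$ is substituted for $F_S$.

The Jacobian $J'$ of this subsystem at $(\rho,F(\rho))$ is a proper principal submatrix of an irreducible nonnegative matrix of spectral radius 1. Its spectral radius is therefore less than 1, and there is a positive vector $v$ with $J'v<v$. For small $\epsilon>0$, the vector $y^*_A=F_A(\rho)+\epsilon v_A$ satisfies $\Phi_A(\rho,Z,y^*)<y_A^*$ for all $A\ne S$. By continuity this also holds for some $z>\rho$. Hence $y(z)\le y^*$, and

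$$\sum_b z^{|b|}Z^{h(b)}=\Phi_S(z,Z,y(z))<\infty.$$

So $|b|$ has an exponential moment, and $h(b)\le C|b|$.

The Galton–Watson tree is almost surely finite, so the mean of $h$ is at most 1. If it were smaller, $|t|$ would have finite mean under $w$, contrary to Proposition 2. A block with at least two holes exists because $S$ derives a form containing $S$ twice. Q.E.D.

**Lemma 6** *Draw $t$ from $w$ and mark its $S$-nodes independently, each with a probability depending only on its subtree. Let $\lambda$ be the probability that the root is the only marked node, and $\gamma$ the probability that some node is marked. Then $\gamma\le C\sqrt\lambda$.*

*Proof.* We have $1-(1-\gamma)^h\le h\gamma$ for all $h$, and $1-(1-\gamma)^h\le h\gamma-\gamma^2$ for $h\ge2$. Conditioning on the root block gives

$$\gamma=\lambda+\sum_b\pi(b)\bigl(1-(1-\gamma)^{h(b)}\bigr)\le\lambda+\gamma-\pi(h\ge2)\,\gamma^2.$$

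Q.E.D.

**Definition** A *step* is a context obtained from a block by filling all holes but one with elements of $K$, called its *side trees*. The weight of a step $u$ is $\omega(u)=\rho^{|u|}$.

The weight of a step equals $\pi(b)$ times the product of the $w$-weights of its side trees. By Lemma 5, $\omega$ is a probability distribution on steps, and the expected number of side trees is finite. A description with a distinguished $S$-node of generation $i$ has a unique expression $u_i\#\cdots\#u_1\#t$ with steps $u_1,\dots,u_i$, and

$$w(u_i\#\cdots\#u_1\#t)=\omega(u_i)\cdots\omega(u_1)\,w(t).\tag{2}$$

In particular, for any $Y\subseteq K$, the expected number of $S$-nodes of generation $i$ with subtree in $Y$ is $w(Y)$.

Next we need a distribution on descriptions of size roughly $n$, where $n\ge4$. Draw $t$ from $w$ and colour each of its nodes red independently with probability $1/n$. Let $\gamma_n$ be the probability that a red node exists, and let $\nu_n$ be the distribution of $t$ given this event. Thus $\gamma_n\nu_n\le w$.

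Let $\omega_n(u)$ be $\omega(u)$ times the probability that the side trees to the left of the hole contain no red node. Put $\varepsilon_n=1-\sum_u\omega_n(u)$.

**Lemma 7** *We have $\gamma_n\asymp\varepsilon_n\asymp n^{-1/2}$. There are probability distributions $s_n$ on $K$, with $\inf_n s_n(t)>0$ for each $t$, such that*

$$\nu_n(t)=\varepsilon_ns_n(t)+\sum_{u\text{ a step},\ t=u\#t'}\omega_n(u)\,\nu_n(t').\tag{3}$$

*For every $X\subseteq K$,*

$$c\,d_n(X)\le\nu_n(X)\le C\sum_{i\ge2}d_{2^i}(X)\,\min(2^i/n,\;n/2^i)^{1/2}.\tag{4}$$

*Proof.* A tree of size $m$ has a red node with probability $\asymp\min(1,m/n)$. Proposition 2 therefore gives $\gamma_n\asymp n^{-1/2}$ and

$$\nu_n(X)\asymp\sum_m\frac{\xi_m(X)}{m}\min(m/n,\;n/m)^{1/2}.$$

By (1), keeping the terms with $m\le n$ gives the first inequality in (4). Grouping the terms between consecutive powers of 2 gives the second.

If a red node exists, then either all red nodes lie in the root block, or there is a leftmost subtree below that block containing one. The second case gives the sum in (3). Summing over $t$ shows that the first case has conditional probability $\varepsilon_n$. Let $s_n$ be the distribution of $t$ in that case.

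The unconditional probability $\gamma_n\varepsilon_n$ of the first case is at most $\sum_b\pi(b)|b|/n$. Each fixed $t$ contributes at least $w(t)2^{-|t|}/n$ to it. Hence $\gamma_n\varepsilon_n\asymp1/n$, and the remaining claims follow. Q.E.D.

## 6 Learning above the Threshold

Fix a lifting of index $k\le\infty$ and write $Q=Q_S$. None of the constants below depends on the lifting. Let $\mu$ be the distribution of $\mathrm{val}(t)$ under $w$. We use $\nu_n$ and $s_n$ also for their images on $Q$. For a function $f$ on $Q$ and $T\subseteq Q$, we write $f(T)=\sum_{x\in T}f(x)$. Define

$$\tau(M)=\min\{\mu(Q-T):T\subseteq Q,\ |T|\le M\}.$$

This is positive for $M<k$. Our main task is to show that it cannot decrease too quickly.

### 6.1 The Random Walk on Values

Put $W(x,y)=\omega\{u:u(x)=y\}$, and define $W_n$ from $\omega_n$ in the same way. The rows of $W$, $W_n$ and $W-W_n$ have sums $1$, $1-\varepsilon_n$ and $\varepsilon_n$ respectively. Since steps act injectively, the column sums are at most the same three numbers. Equation (3) gives

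$$\nu_n=\varepsilon_ns_n+\nu_nW_n=\varepsilon_ns_n\sum_{i\ge0}W_n^i.\tag{5}$$

**Lemma 8** *Let $U$ be a nonnegative matrix on $Q$ whose row and column sums are at most some $\alpha<1$. Then $g=\sum_{i\ge0}U^i(q,\cdot)$ takes its maximum at $q$.*

*Proof.* The function $g$ is summable, so it has a maximum. For $y\ne q$ we have $g(y)=\sum_xg(x)U(x,y)\le\alpha\max g$. Q.E.D.

Fix a block with at least two holes. Leave its first hole open, put $t\in K$ in the second, and put fixed trees in any others. The resulting step $u_t$ has weight $\kappa w(t)$, where $\kappa\in(0,1]$ is a constant.

**Lemma 9** *For $1\le M<k$, $\ell\ge0$ and $x,y\in Q$,*

$$W^\ell(x,y)\le\frac1M+e^{-\kappa\tau(M)\ell},\qquad\qquad\nu_n(y)\le\frac1M+\frac{\varepsilon_n}{\kappa\tau(M)}.$$

*Proof.* Let $|T|\le M$. For each $x\in T$, at most one value of $t$ gives $u_t(x)=y$. Therefore

$$\sum_{x\in T}W(x,y)=\omega\{u:y\in u(T)\}\le1-\kappa\tau(M).$$

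Let $f$ be a probability distribution on $Q$ with $f\le1/M+a$, where $a\ge0$. Taking $T=\{x:f(x)>1/M\}$ gives $fW\le1/M+(1-\kappa\tau(M))a$. Iteration proves the first claim.

For the second, suppose $a=\max\nu_n-1/M$ is positive. Then (5) gives $a\le\varepsilon_n+(1-\kappa\tau(M))a$. Q.E.D.

**Lemma 10** *If $k$ is finite, then $d_n(H)\to1/k$ for every fibre $H$.*

*Proof.* The matrix $W$ is now doubly stochastic, and it is irreducible by Lemma 4(1). By (5), every limit point of $\nu_n$ is stationary for $W$. Hence $\nu_n(H)\to1/k$.

By Lemma 4(2), Proposition 2 applies to $H$ as well as to $K$. So there is a modulus, which we take to be a multiple of the period of $K$, such that $\xi_m(H)$ converges along each residue class. Both $d_n(H)$ and $\nu_n(H)$ are weighted means of the $\xi_m(H)$. As $n\to\infty$, both give vanishing weight to each fixed $m$, and equal weights to the residue classes on which $K[m]$ is eventually nonempty. They therefore have the same limit. Q.E.D.

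### 6.2 The Weight of Rare Values

**Definition** A description is *$q$-minimal* if its root is its only $S$-node of value $q$. Let $\lambda(q)$ be the total $w$-weight of the $q$-minimal descriptions.

Our first lemma says that the walk started at $q$ stays away from sets of very small weight for a time of order $\lambda(q)^{-1/2}$.

**Lemma 11** *There is a constant $C_1\ge1$ with the following property. Let $0<\lambda\le\lambda(q)$ and $L>1$, and put $g=L^{-1}\sum_{i\ge0}(1-1/L)^iW^i(q,\cdot)$. Then for every $O\subseteq Q$,*

$$g(O)\le\frac{\mu(O)}{\lambda L}+C_1L\sqrt\lambda.$$

*Proof.* Mark each $S$-node whose subtree is $q$-minimal with probability $\lambda/\lambda(q)$. No such node lies below another. By Lemma 6 a random description contains a mark with probability at most $C\sqrt\lambda$. Hence the side trees of a random step contain a mark with probability at most $C_1\sqrt\lambda$.

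Consider the event that the description has its value in $O$ and exactly one mark, in generation $i$. By (2) its probability is at least

$$\lambda\Bigl(\sum_{y\in O}W^i(q,y)-iC_1\sqrt\lambda\Bigr).$$

These events are disjoint for different $i$. Multiply by $(1-1/L)^i\le1$ and sum, using $\sum_ii(1-1/L)^i\le L^2$. This gives $\mu(O)\ge\lambda(Lg(O)-C_1L^2\sqrt\lambda)$. Q.E.D.

The branching number enters through the next lemma.

**Lemma 12** *There is a constant $c_0$ with the following property. Let $0<\theta\le1$, and suppose that $\mu(q)\ge\theta$ for every $q$ with $\lambda(q)\ge c_0\theta^r$. Then $\mu(q)\ge\theta$ for every $q\in Q$.*

*Proof.* The set $V=\{q:\mu(q)\ge\theta\}$ is finite. Consider the following finite list of *patterns*. Each has root $S$ and at most $r$ holes, all standing for $S$.

- For each phrasal $A$, take $e'_A\#e_A$.
- For each production with a phrasal left-hand side $A$, attach $e_B$ at each phrasal occurrence $B$, attach any element of $K_B$ at each lexical occurrence $B$, and put the result into $e'_A$.

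Let $E$ be a pattern, let $x_1,\dots,x_i\in V$ be values for its holes, and let $q$ be the resulting value. We claim that $\lambda(q)\ge c\theta^r$.

Let $\gamma$ be the probability that a random description has an $S$-node of value $q$. Lemma 6 gives $\gamma\le C\sqrt{\lambda(q)}$. If $\gamma>\theta/2$, then $\lambda(q)\ge c\theta^2\ge c\theta^r$.

If $\gamma\le\theta/2$, fill the holes with descriptions of values $x_1,\dots,x_i$ that have no $S$-node of value $q$. The choices for each hole have weight at least $\theta/2$, so the resulting descriptions have weight at least $c\theta^r$. Each has a $q$-minimal subtree rooted at a node of $E$, and hence in a generation bounded by a constant. By (2), their weight is at most $C\lambda(q)$. This proves the claim.

For a suitable $c_0$ it follows that $V$ is closed under all patterns. Put $V_A=e_A(V)$. The pattern $e'_A\#e_A$ maps the finite set $V$ injectively into itself, so $e'_A(V_A)=V$.

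We now show by induction on size that $\mathrm{val}(t)\in V_A$ for all phrasal $A$ and $t\in K_A$. If this holds for the immediate phrasal subtrees of $t$, then a pattern of the second kind gives $e'_A(\mathrm{val}(t))\in V=e'_A(V_A)$. Injectivity gives $\mathrm{val}(t)\in V_A$. Taking $A=S$, we obtain $Q=V$. Q.E.D.

The following is the central estimate. Its proof rests on the fact that two distributions, each spread over at least $M$ points, must overlap if both are nearly confined to one set of appreciably fewer than $2M$ points.

**Lemma 13** *Let $0<\eta\le1/30$. Let $M,M'$ be integers with $3\le M\le M'\le(2-15\eta)M$ and $M'<k$. Then*

$$\tau(M')\ge c\left(\frac{\eta}{\log(M/\eta)}\right)^{2r}\left(\frac{\tau(M)}{M}\right)^{r/2}.$$

*Proof.* Put

$$\ell=\left\lceil\frac{\ln(M/\eta)}{\kappa\tau(M)}\right\rceil,\qquad a=\frac{1+\eta}{M}.$$

By Lemma 9, all entries of $W^\ell$ are at most $a$. By Lemma 7 we can choose $n\asymp(\ell/\eta)^2$ so that $\ell\varepsilon_n\le\eta$ and $\gamma_n\ge c_1\eta/\ell$, where $c_1\le1$. Put

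$$\theta=\frac{c_1\eta^2}{\ell M},\qquad\lambda=\min\Bigl(c_0,\frac1{4C_1^2}\Bigr)\theta^r,\qquad L=\frac{\eta}{2C_1\sqrt\lambda}.$$

Then $\theta\le\gamma_n\eta/M$. Since $r\ge2$, we also have $\sqrt\lambda\le\theta/(2C_1)$, and so $L\ge\ell M/\eta$.

It suffices to prove $\tau(M')>\eta^2\sqrt\lambda/(4C_1)$, because substituting the parameters then gives the stated bound. Suppose instead that a set $T$ of $M'$ values satisfies

$$\mu(Q-T)\le\frac{\eta^2\sqrt\lambda}{4C_1}<\theta.\tag{6}$$

First put $f=\nu_nW_n^\ell$. Then $f\le a$, and $f\le\nu_n$ by (5). The total mass of $f$ is $(1-\varepsilon_n)^\ell\ge1-\eta$, and $f(Q-T)\le\mu(Q-T)/\gamma_n\le\eta$. Hence

$$f(T)\ge1-2\eta.\tag{7}$$

Next let $q$ be any value with $\lambda(q)\ge c_0\theta^r$, and let $g$ be the probability distribution in Lemma 11. That lemma and (6) give $g(Q-T)\le\eta$. By Lemma 8,

$$g(q)=\max g\ge\frac{1-\eta}{M'}\ge\frac1{3M}.$$

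Separating the first $\ell$ terms of the series for $g$, we get

$$g(q)\le\frac{\ell}{L}+\sum_xg(x)W^\ell(x,q)\le\frac{\eta}{M}+g(q)\sum_{x\in T}W^\ell(x,q)+\eta a.$$

Since $a\le2/M$, it follows that $\sum_{x\in T}W^\ell(x,q)\ge1-9\eta$.

Put $f'(x)=W_n^\ell(x,q)$, so that $f'\le a$. By telescoping, the column sums of $W^\ell-W_n^\ell$ are at most $\ell\varepsilon_n\le\eta$. Therefore

$$f'(T)\ge1-10\eta.\tag{8}$$

From $(a-f)(a-f')\ge0$ we obtain $ff'\ge a(f+f'-a)$ pointwise. By (5), (7) and (8),

$$\nu_n(q)\ge\sum_x\nu_n(x)f'(x)\ge\sum_{x\in T}f(x)f'(x)\ge a\bigl(2-12\eta-(1+\eta)(2-15\eta)\bigr)\ge\frac{\eta}{M}.$$

Thus $\mu(q)\ge\gamma_n\eta/M\ge\theta$. Lemma 12 now shows that every element of $Q$ has weight at least $\theta$. Since $M'<k$, the set $Q-T$ is nonempty, and this contradicts (6). Q.E.D.

### 6.3 The Density of a Fibre

**Theorem 14** *Let $G$ be an irreducible reversible grammar with $r\ge2$. There is a constant $C_2$, depending only on $G$, such that every fibre $H$ of every lifting of index $k\le\infty$ satisfies*

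$$d_n(H)\le\frac{C_2}{k}+\Lambda(n)^{C_2}\delta(n)\qquad(n\ge4).$$

*Proof.* We may assume that $k>3$ and that $n$ exceeds a constant.

First we show that $\tau(3)\ge c$. Consider the values of the skeletons of depth at most $i$, for all nonterminals together. This set determines the corresponding set for $i+1$, so it grows strictly until it contains every value. By depth $3|N|+1$, therefore, some $K_A$ contains four skeletons with distinct values. Applying $e'_A$ gives four descriptions of bounded size with distinct values, and any three values miss one of them.

Now put $\eta_j=1/(30(j+1)^2)$, $M_0=3$ and $M_{j+1}=\lfloor(2-15\eta_j)M_j\rfloor$. Since $2-15\eta_j\ge3/2$, we have $M_{j+1}-2\ge(2-15\eta_j)(M_j-2)$. Together with $\prod_{i\ge1}(1-1/(4i^2))>1/2$, this gives

$$2^{j-1}\le M_j\le3\cdot2^j.$$

By Lemma 13, whenever $M_j<k$ we have $\log(1/\tau(M_j))\le\alpha_j$, where

$$\alpha_0=C,\qquad\alpha_{j+1}=\frac r2(\alpha_j+j)+C\log(j+2).$$

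For $r=2$ this gives $\alpha_j\le j^2/2+C(j+1)\log(j+2)$. For $r\ge3$ it gives $\alpha_j\le C(r/2)^j$.

Let $J$ be the largest integer with $\alpha_J+J\le\frac12\log n$. Then

$$J\ge\sqrt{\log n}-C\log\log n\quad(r=2),\qquad J\ge\frac{\log\log n}{\log(r/2)}-C\quad(r\ge3).$$

In both cases $2^{-J}\le\Lambda(n)^C\delta(n)$.

Take the largest $j\le J$ with $M_j<k$. By (4) and Lemma 9,

$$d_n(H)\le C\bigl(2^{-j}+n^{-1/2}2^{\alpha_j}\bigr)\le C2^{-j}.$$

Either $j=J$, or $M_{j+1}\ge k$ and so $2^{-j}\le6/k$. The theorem follows in both cases. Q.E.D.

### 6.4 Convergence of RC

**Theorem 15** *Let $G$ be an irreducible reversible grammar with $r\ge2$. There is a constant $C$, depending only on $G$, with the following property. Let $X\subseteq K(G)$, and suppose that*

$$d_n(X)\ge\Lambda(n)^C\delta(n)$$

*for at least one $n\ge4$. Then on every enumeration of $X$:*

1. *RC converges, up to isomorphism, to a grammar $G'$ with $X\subseteq K(G')\subseteq K(G)$.*
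2. *Once the elements of $X$ of size at most $n$ have appeared, the conjecture changes at most $\log(C/d_n(X))$ times.*
3. *The density of $K(G')$ in $K(G)$ tends to $1/k$ for an integer $k\le C/d_n(X)$.*

*In particular, if $\limsup_m d_m(X)>1/2$, then RC converges to a grammar $G'$ with $K(G')=K(G)$.*

*Proof.* Let $Y_i$ be the set of the first $i$ examples, and consider those $i$ for which $Y_i$ contains all elements of $X$ of size at most $n$. By Lemma 3, $H_i=\mathrm{cl}(Y_i)$ is a fibre of a lifting, say of index $k_i$. If $C\ge C_2+1$, Theorem 14 gives

$$d_n(X)\le d_n(H_i)\le\frac{C_2}{k_i}+\frac{d_n(X)}{2}.$$

So $k_i\le2C_2/d_n(X)$, and in particular $k_i$ is finite.

By Proposition 1, $H_i\subseteq H_{i+1}\subseteq K$. By Lemma 4(3), the index never increases, and it is at least halved whenever $H_i\ne H_{i+1}$. This proves (2). The final set contains every $Y_i$, which proves (1). Lemma 10 gives (3).

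If $\limsup_m d_m(X)>1/2$, then the hypothesis holds for some $n$, and (3) gives $1/k>1/2$. Hence $k=1$, and the only fibre is $K$. Q.E.D.

## 7 The Lower Bound

We now construct a dense set that cannot be learned. It is defined by infinitely many parity conditions, each concerning a much rarer kind of node than the one before.

### 7.1 A Tower of Parity Conditions

For each nonterminal $A$, choose the root production of a smallest element of $K_A$. The chosen productions derive exactly one skeleton from each nonterminal. Let $t_0$ be the one derived from $S$.

Since $K$ is infinite, some production $p_1$ was not chosen. It does not occur in $t_0$, and it occurs exactly once in some other description. To obtain one, take a shortest chain of productions from $S$ to the left-hand side of $p_1$, apply $p_1$, and finish with chosen productions.

Fix also a production $p^*$ with left-hand side $A^*$ and with $r$ phrasal occurrences $B_1,\dots,B_r$. The *mass* of a set of skeletons or contexts is the sum of $\rho^{|t|}$ over its elements.

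**Definition** A *1-node* is a node with production $p_1$. Suppose that $i$-nodes have been defined for $i\le j$. Let $\beta_i(t)$ be the number of $i$-nodes of $t$ modulo 2, and for $t\in K_A$ put

$$\mathrm{val}_j(t)=(A;\beta_1(t),\dots,\beta_j(t)).$$

For each phrasal $B$, among the values of $\mathrm{val}_j$ on $K_B$ with last bit 1, choose one, $x_{j,B}$, whose set of skeletons has least mass. A *$(j+1)$-node* is a node with production $p^*$ whose $r$ immediate phrasal subtrees have the values $x_{j,B_1},\dots,x_{j,B_r}$.

A node may be a $j$-node for several $j$. The next lemma shows, by induction, that the choices can always be made.

**Lemma 16** *The map $\mathrm{val}_j$ is the value map of a lifting of index $2^j$.*

*Proof.* Modulo 2, $\beta_i(t)$ is the sum of the $i$th bits of the immediate subtrees and of an indicator. The indicator depends only on the root production and the earlier bits of those subtrees. So the productions act on values. If one argument is changed, and $i$ is the first bit in which it changes, then the $i$th bit of the result changes. Thus we have a lifting.

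The index for $j=1$ is 2 by the choice of $p_1$. Assume that the index for $j$ is $2^j$, so that all bit vectors occur for every phrasal nonterminal.

Suppose that on skeletons of phrasal nonterminals, $\beta_{j+1}$ were a function $\psi$ of $\mathrm{val}_j$. Fix the lexical subtrees of $p^*$, which contain no $(j+1)$-nodes. Then for all values $y_1,\dots,y_r$ we would have, modulo 2,

$$\psi(p^*(y_1,\dots,y_r))=\sum_{i=1}^r\psi(y_i)+[\,y_i=x_{j,B_i}\text{ for all }i\,].$$

Sum over the $2^j$ choices of $y_1$. The value $p^*(y_1,\dots,y_r)$ runs once through the values of $A^*$, so the sum on the left does not depend on $y_2,\dots,y_r$. On the right, each $\psi(y_i)$ with $i\ge2$ occurs an even number of times. Hence the indicator $[\,y_i=x_{j,B_i}\text{ for all }i\ge2\,]$ is constant. This is false, because $r\ge2$.

Therefore two skeletons of some phrasal nonterminal agree in $\mathrm{val}_j$ and differ in $\beta_{j+1}$. By Lemma 4(1), a context takes their common $\mathrm{val}_j$ to any prescribed value of $S$. By injectivity, the two results still differ in $\mathrm{val}_{j+1}$. So the index doubles. Q.E.D.

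Every $(j+1)$-node has a $j$-node strictly below it. Consequently $t$ has no $j$-node when $j>|t|$, and $t_0$ has no $j$-node for any $j$. Define

$$X^*=\{t\in K:\beta_j(t)=0\text{ for all }j\},$$

$$X_j=\{t\in K:\beta_1(t)=\dots=\beta_j(t)=0\text{ and }t\text{ has no }(j+1)\text{-node}\}.$$

Then $t_0\in X_1\subseteq X_2\subseteq\cdots$, and the union of these sets is $X^*$.

### 7.2 The Density of $X^*$

Let $\varphi_j$ be the $w$-probability that a description has a $j$-node.

**Lemma 17** *We have $\varphi_{j+1}\le C(2^{-j}\varphi_j)^{r/2}$. Consequently, for all large $j$,*

$$\log(1/\varphi_j)\ge j^2/2-Cj\quad(r=2),\qquad\qquad\log(1/\varphi_j)\ge c\,(r/2)^j\quad(r\ge3).$$

*Proof.* Applying $e'_B$ shows that the elements of $K_B$ with $\beta_j=1$ have mass at most $C\varphi_j$. They take $2^{j-1}$ values, so those of value $x_{j,B}$ have mass at most $C2^{-j}\varphi_j$. Hence the skeletons whose root is a $(j+1)$-node have mass at most $C(2^{-j}\varphi_j)^r$.

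Let $R$ be the mass of the contexts obtained by removing from a description the subtree at an $A^*$-node of its root block. The expected number of $A^*$-nodes in the root block is $RF_{A^*}(\rho)/Z$, so $R$ is finite by Lemma 5. Thus the root block contains a $(j+1)$-node with probability at most $C(2^{-j}\varphi_j)^r$. Mark the $S$-nodes whose blocks contain a $(j+1)$-node. Lemma 6 gives the recurrence.

For $r=2$ the recurrence says $\log(1/\varphi_{j+1})\ge\log(1/\varphi_j)+j-C$. For $r\ge3$ it gives $\varphi_{j+1}\le\varphi_j^{r/2}/2$ for all large $j$. The two bounds follow. Q.E.D.

**Lemma 18** *For all large $n$, we have $\nu_n(X^*)\ge c\,\delta(n)$ and $d_n(X^*)\ge\Lambda(n)^{-C}\delta(n)$.*

*Proof.* Work in the lifting $\mathrm{val}_j$, and put $q_0=\mathrm{val}_j(t_0)$. The function $\varepsilon_n\sum_iW_n^i(q_0,\cdot)$ is a probability distribution on $2^j$ values. By Lemma 8 it gives $q_0$ probability at least $2^{-j}$. Equation (5) and the bound $s_n(t_0)\ge c$ now give $\nu_n(q_0)\ge c2^{-j}$. Removing the descriptions that have a $(j+1)$-node, we get

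$$\nu_n(X^*)\ge\nu_n(X_j)\ge c2^{-j}-\varphi_{j+1}/\gamma_n\ge c2^{-j}-C\sqrt n\,\varphi_{j+1}.$$

Take $j$ to be $\lceil\log(1/\delta(n))\rceil$ plus a sufficiently large constant integer. By Lemma 17, the second term is then at most half the first. This proves the first claim.

The set $X^*$ lies in a fibre of index $2^j$ for every $j$. So Theorem 14 gives $d_m(X^*)\le\Delta(m)$ for all $m\ge4$, where $\Delta(m)=\Lambda(m)^{C_2}\delta(m)$. The derivative of $\log\Delta(2^x)$ is bounded for $x\ge2$ and tends to 0. Hence

$$\Delta(m)\le C\Delta(n)\max(m/n,\;n/m)^{1/4}\qquad(m,n\ge4).$$

For any $R\ge2$, the terms of (4) with $2^i\notin[n/R,\,nR]$ therefore contribute at most $C\Delta(n)R^{-1/4}$.

Given a large integer $n'$, put $R=\Lambda(n')^{C_3}$ and $n=\lfloor n'/R\rfloor$. If $C_3$ is large enough, that contribution is at most half of our lower bound on $\nu_n(X^*)$. The coefficients of the remaining terms have a bounded sum. So some $m\in[n/R,\,nR]$ satisfies $d_m(X^*)\ge c\,\delta(n)\ge c\,\delta(n')$. Since $n'/(2R^2)\le m\le n'$, equation (1) gives

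$$d_{n'}(X^*)\ge c\,\frac m{n'}\,d_m(X^*)\ge cR^{-2}\delta(n').$$

Q.E.D.

### 7.3 Failure of Every Learner

**Lemma 19** *For all large $j$, the set $X_j$ is a proper subset of $X^*$, and $X_j=K(G_j)$ for an irreducible reversible grammar $G_j$ of branching number $r$.*

*Proof.* By Lemma 16, some $t\in K$ has a $(j+1)$-node. No element of $X_j$ contains the step $u_t$ of Section 6.1. Iterating (3), we obtain

$$\nu_n(X_j)\le\varepsilon_n\sum_{i\ge0}(1-\kappa w(t))^i=\frac{\varepsilon_n}{\kappa w(t)}.$$

For fixed $j$ this is $O(n^{-1/2})$. By Lemma 18, $X_j\ne X^*$.

Take the grammar of Lemma 4(2) for the fibre of $q_0=\mathrm{val}_j(t_0)$. Delete the copies of $p^*$ that create $(j+1)$-nodes, and then the useless nonterminals. The result $G_j$ is reversible and generates $X_j$.

For phrasal $A$, let $V_A$ be the set of values $\mathrm{val}_j(t')$ of those $t'\in K_A$ that have no $(j+1)$-node. Fix, independently of $j$, a context $u$ from $S$ to $S$ that uses $p^*$ and contains $t_0$ as a subtree. One exists because $r\ge2$. Let $j$ exceed the sizes of $u$ and of all $e_A$ and $e'_A$.

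In these contexts, no subtree off the path to the hole has a $j$-node. Every node on that path with production $p^*$ has a phrasal subtree off the path. Applying these contexts therefore creates no $(j+1)$-node. By finiteness and injectivity, $u$ permutes $V_S$, and $e_A$ maps $V_S$ onto $V_A$.

Thus each $y\in V_A$ is the value of a skeleton $e_A\#u\#t'$ without $(j+1)$-nodes. This skeleton uses $p^*$ and has $t_0$ as a proper subtree. Hence every nonterminal of $G_j$ lying over a phrasal nonterminal of $G$ derives, in at least one step, a form containing $q_0$. In particular $q_0$ is recursive, so all these nonterminals are phrasal, and a copy of $p^*$ is useful. The other nonterminals are lexical. So $G_j$ is irreducible and has branching number $r$. Q.E.D.

**Theorem 20** *Let $G$ be an irreducible reversible grammar with $r\ge2$. There are a constant $C$ and a set $X^*\subseteq K(G)$ such that*

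$$d_n(X^*)\ge\Lambda(n)^{-C}\delta(n)\qquad\text{for all large }n,$$

*and the following hold.*

1. *On every enumeration of $X^*$, RC changes its conjecture infinitely often, and no conjecture generates all of $X^*$.*
2. *A learner that succeeds on $(G',K(G'))$ for every irreducible reversible $G'$ of branching number $r$ does not succeed on $(G,X^*)$.*

*Proof.* The density bound is Lemma 18.

Every finite nonempty $Y\subseteq X^*$ lies in $X_j$ for all large $j$. By Proposition 1 and Lemma 19, $Y\subseteq\mathrm{cl}(Y)\subseteq X_j\subsetneq X^*$. This proves (1).

For (2), list the elements of $X^*$ and build an enumeration in stages. At each stage, append the next element of the list, and choose a large $j$ such that $X_j$ contains everything presented so far. Continue with an enumeration of $X_j$. Since the learner succeeds on $(G_j,X_j)$, it eventually outputs a grammar whose set of descriptions is $X_j$, and the stage ends there. The resulting sequence enumerates $X^*$, and infinitely many of the conjectures fail to contain $X^*$. Q.E.D.

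**Remark** The constant $1/2$ in Theorem 15 is also best possible for every such $G$. By Lemmas 4, 10 and 16, a fibre of $\mathrm{val}_1$ has density tending to $1/2$ and is the full set of descriptions of another irreducible reversible grammar.

## 8 Examples

### 8.1 Arithmetic Expressions

The expression part of the Pascal grammar in [11] is

$$E\to T\mid T+E,\qquad T\to F\mid F\times T,\qquad F\to v\mid(\,E\,).$$

It is reversible and irreducible, with $r=2$. Its threshold is therefore $2^{-\sqrt{\log n}+O(\log\log n)}$. The grammar is unambiguous, so the wrong conjectures in Theorem 20 also fail to generate some of the presented *strings*.

Adding the production $F\to\text{if }E\text{ then }E\text{ else }E\text{ fi}$ preserves reversibility and irreducibility and makes $r=3$. This one production raises the threshold to order $(\log n)^{-1.7095\ldots}$.

### 8.2 A Grammar That Is Not Irreducible

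Consider the reversible grammar

$$S\to cT\mid UdU,\qquad T\to TT\mid a\mid aa,\qquad U\to bU\mid b.$$

Let $X$ consist of all descriptions that begin with $S\to cT$, together with those of the strings $b^idb^i$. For large $m$, exponentially many descriptions of size $m$ begin with $S\to cT$, and at most $m$ do not. Hence $d_n(X)\to1$.

Now replace the productions involving $U$ by

$$U_1\to b,\qquad U_{i+1}\to bU_i\quad(i<j),\qquad S\to U_idU_i\quad(i\le j).$$

The resulting grammars are reversible, and their sets of descriptions form a strictly increasing chain with union $X$. As in Theorem 20, RC never converges on $X$. So irreducibility cannot be dropped from Theorem 15.

## 9 Concluding Remarks

For irreducible nonlinear reversible grammars, we have determined how far the requirement that every description be presented can be relaxed. The threshold depends only on the branching number, up to the factor $\Lambda(n)^{O(1)}$. Within that factor no learner for the class has a better density guarantee than RC. The bounds concern adversarial omissions, since a helpful source needs only a finite characteristic sample. We have not treated $r=1$, and we do not know whether the power of $\log n$ can be removed when $r=2$.

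We close with the relation to earlier work. The nearest result is Sakakibara's identification theorem [11], which extends Angluin's theorem on reversible automata [1]. For the grammars considered here, it is the case $X=K$ of Theorem 15. Texts with finitely many omissions were studied by Fulk and Jain [6]. Kleinberg and Wei [9] allow an arbitrary infinite subset of the target to be presented, and characterize topologically the countable classes identifiable from all such subsets. We took the success criterion from them. Their density bounds concern the generation of new strings, whereas ours concern identification. Eickmeyer and Schindling [3] characterize the regular tree languages of density zero by forbidden subtrees. The fibres in Theorem 14 need not be regular.

In form, Theorem 14 resembles the bounds $O(1/k+n^{-1/2})$ for random products of group elements of order at least $k$. These are due to Tiep and Vu [12] for matrix groups, and to Juškevičius and Šemetulskis [8] in general. Lemma 10 is related to Yashunskii's results [13] on convergence to the uniform distribution in finite quasigroups. We know of no earlier determination of the rate for infinite cancellative operations on random trees.

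Several of our tools are classical. Lemma 3 is a free completion of a partial cancellative operation, in the manner of Evans [4]. Equation (2) is the spine decomposition of a branching process [10]. The overlap argument in Lemma 13 is a quantitative relative of the fact that a proper subquasigroup has at most half the order of a finite quasigroup. The doubling in Section 7.1 adapts the familiar switching of a $2\times2$ subsquare in a Latin square. The staged enumeration in Theorem 20 is Gold's argument [7].
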